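\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,sort,compress]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\va{{\bf a}}\def\vc{{\bf c}}\def\ve{{\bf e}}\def\vg{{\bf g}}
\def\vu{{\bf u}}\def\vv{{\bf v}}\def\vw{{\bf w}}\def\vx{{\bf x}}
\def\vy{{\bf y}}\def\vz{{\bf z}}\def\vzero{{\bf 0}}\def\vone{{\bf 1}}
\def\vxi{{\bm\xi}}\def\vn{{\bm\nabla}}
\def\mE{{\bf E}}\def\mG{{\bf G}}\def\mI{{\bf I}}\def\mP{{\bf P}}
\def\mQ{{\bf Q}}\def\mU{{\bf U}}\def\mZ{{\bf Z}}
\def\BE{\mathbb{E}}\def\BR{\mathbb{R}}\def\BB{\mathbb{B}}
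\def\fO{\mathcal{O}}\def\fX{\mathcal{X}}\def\fB{\mathcal{B}}
\def\tm{\tau_{\max}}\def\un{{\rm Unif}}
\def\DOCS{DOC$^2$S}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\clip}{clip}

\title{Decentralized Nonsmooth Nonconvex Optimization with\\ Optimal Complexity on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free cost of finding a $(\delta,\epsilon)$-Goldstein stationary point of an average of $L$-Lipschitz functions held by the $n$ clients of an arbitrary connected network. The best previous dimension-free methods take $\tilde\fO(\gamma^{-1/2}L^2\Delta\delta^{-1}\epsilon^{-3})$ communication rounds, where $\gamma$ is the spectral gap and $\Delta$ is the initial gap. We prove that, for small $\epsilon$, the optimal number of rounds is $\Theta(\rho L^2\Delta\delta^{-1}\epsilon^{-3})$ on every network, where $\sqrt\rho$ is the mean square root of the distance between two clients. The constants are universal and no logarithms are hidden. The parameter $\rho$ is always $\fO(\gamma^{-1/2}\log n)$, and it can be polynomially smaller than $\gamma^{-1/2}$, the diameter, and the mean distance. One gossip algorithm attains this bound together with the optimal sample complexity and the optimal number of computation rounds. Our lower bounds hold for randomized algorithms with messages of any size. They also show that a factor $\log n$ in the spectral bounds cannot be removed.
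\end{abstract}

\section{Introduction}
Models built from ReLU units, hinge losses or capped penalties lead to objectives that are neither smooth nor convex. When their training data are spread over a network of $n$ clients, the task is to solve
\begin{align}\label{eq:problem}
\min_{\vx\in\BR^d} f(\vx)\triangleq\frac1n\sum_{i=1}^n f_i(\vx),
\qquad f_i(\vx)\triangleq\BE_{\vxi_i\sim\mathcal D_i}[F_i(\vx;\vxi_i)].
\end{align}
Each $f_i$ is $L$-Lipschitz. Client $i$ can sample gradients of $f_i$ with variance at most $\sigma^2$ and can talk only to its neighbors. Following Zhang et al.~\cite{zhang}, we ask for a $(\delta,\epsilon)$-Goldstein stationary point, starting from a point whose value is within $\Delta$ of the infimum.

On one machine this problem is well understood. The online-to-nonconvex conversion of Cutkosky et al.~\cite{cutkosky} uses $\fO(\delta^{-1}\epsilon^{-3})$ stochastic gradients, which is optimal by the construction of Arjevani et al.~\cite{arjevani}. Kornowski~\cite{kornowski} recently showed that zero-respecting algorithms need $\Omega(L^2\Delta\delta^{-1}\epsilon^{-3})$ queries even when gradients are exact.

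Over networks, the first finite-time guarantees~\cite{linz,sahinoglu} depend polynomially on $n$, $d$, and the inverse of the spectral gap $\gamma$. Chen et al.~\cite{chen} combine client-data sampling with Chebyshev-accelerated gossip. With batch size $b$, their method \DOCS{} takes $\fO((bL^2+\sigma^2)\Delta\delta^{-1}\epsilon^{-3})$ samples and $\tilde\fO((L^2+\sigma^2/b)\Delta\gamma^{-1/2}\delta^{-1}\epsilon^{-3})$ communication rounds. Wan et al.~\cite{wan} obtain the same dependence on $\gamma$, $\delta$ and $\epsilon$ by a reduction to decentralized online learning. To our knowledge, these are the best bounds without polynomial dependence on $d$.

Both methods bring the whole network close to consensus in every iteration, so they run at the pace of its worst-connected part. Routing along a spanning tree, as is done for convex or smooth problems~\cite{agarwal,scaman,lu,vogels,tyurin}, would replace $\tilde\fO(\gamma^{-1/2})$ by the diameter, but a few remote clients would still slow down all the others. Standard lower bounds do not tell us whether this is necessary. They divide a chain function between two distant groups of clients on a specially chosen graph~\cite{arjevanishamir,scaman,lu}, and so they leave open the complexity of the network one actually has.

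We settle this question for problem (\ref{eq:problem}). Let $\tau_{ij}$ be the number of edges on a shortest path between clients $i$ and $j$, let $\tm$ be the diameter, and define
\begin{align}\label{eq:rho}
\rho\triangleq\Bigg(\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n\sqrt{\tau_{ij}}\Bigg)^2 .
\end{align}
We introduce \underline{m}ultiscale \underline{o}nline-to-nonconvex \underline{c}onversion with \underline{s}hell sampling (MOCS), which consults clients less often the farther away they are. Under the assumptions of \cite{chen}, it delivers a Goldstein stationary point to every client in $\fO(\rho L^2\Delta\delta^{-1}\epsilon^{-3}+\tm)$ gossip rounds. This is never worse than the bound for \DOCS. It is better by a logarithmic factor on a ring and by a factor of at least order $\sqrt n$ on a star, whichever mixing matrix is used. We then prove that, on \emph{every} connected network, for small $\epsilon$ and large $d$, MOCS is optimal up to universal constants in samples, computation rounds and communication rounds simultaneously. Table~\ref{tab:main} collects the bounds.

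\begin{table}[t]
\centering
\caption{Complexity of finding $(\delta,\epsilon)$-Goldstein stationary points, for $\epsilon$ in the range (\ref{eq:range}). In this range the additive term $\tm$ is dominated. Every network has $\rho=\fO(\gamma^{-1/2}\log n)$.}\label{tab:main}
\smallskip
{\small
\begin{tabular}{lccc}
\toprule
& \DOCS~\cite{chen} & MOCS (Corollary~\ref{cor:upper}) & Lower bound (Corollary~\ref{cor:lower})\\
\midrule
Samples & $\fO\Big(\frac{(bL^2+\sigma^2)\Delta}{\delta\epsilon^3}\Big)$ & $\fO\Big(\frac{(L^2+\sigma^2)\Delta}{\delta\epsilon^3}\Big)$ & $\Omega\Big(\frac{(L^2+\sigma^2)\Delta}{\delta\epsilon^3}\Big)$\\ \addlinespace
Computation rounds & $^\dag\tilde\fO\Big(\frac{(1+b/n)(L^2+\sigma^2/b)\Delta}{\delta\epsilon^3}\Big)$ & $\fO\Big(\frac{(L^2+\sigma^2/n)\Delta}{\delta\epsilon^3}\Big)$ & $\Omega\Big(\frac{(L^2+\sigma^2/n)\Delta}{\delta\epsilon^3}\Big)$\\ \addlinespace
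Communication rounds & $\tilde\fO\Big(\frac{(L^2+\sigma^2/b)\Delta}{\sqrt\gamma\,\delta\epsilon^3}\Big)$ & $\fO\Big(\frac{\rho L^2\Delta}{\delta\epsilon^3}\Big)$ & $\Omega\Big(\frac{\rho L^2\Delta}{\delta\epsilon^3}\Big)$\\
\bottomrule
\end{tabular}}

\smallskip
\parbox{0.95\linewidth}{\footnotesize $^\dag$For $b\ge n$ this is the bound $\tilde\fO((bL^2+\sigma^2)\Delta/(n\delta\epsilon^3))$ stated in \cite{chen}. For $b<n$ we also count the one computation round that each iteration necessarily takes.}
\end{table}

\section{Preliminaries}
We fix the model and recall the facts from nonsmooth analysis that we need.

\subsection{Notation and Assumptions}
We write $\|\cdot\|$ for the Euclidean norm and $\BB^d(\vx,\delta)$ for the closed ball of radius $\delta$ about $\vx$. We let $\sgn(\vx)=\vx/\|\vx\|$ with $\sgn(\vzero)=\vzero$, and $\clip(\vx,D)$ is the projection of $\vx$ onto $\BB^d(\vzero,D)$. The symbols $\fO$, $\Omega$ and $\Theta$ hide only universal constants. Our assumptions are those of \cite{chen}.

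\begin{assumption}\label{as:lip}
Every $f_i:\BR^d\to\BR$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:gap}
The objective satisfies $f(\vzero)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:oracle}
An oracle call by client $i$ at $\vx$ draws a fresh $\vxi_i\sim\mathcal D_i$ and returns $\nabla F_i(\vx;\vxi_i)$. For almost every $\vx$, this vector has mean $\nabla f_i(\vx)$ and $\BE\|\nabla F_i(\vx;\vxi_i)-\nabla f_i(\vx)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:P}
The network is a connected graph on $n\ge2$ clients. Its mixing matrix $\mP=[p_{ij}]$ is symmetric, positive semidefinite and doubly stochastic, with $p_{ij}>0$ exactly when $\tau_{ij}\le1$.
\end{assumption}

The spectral gap is $\gamma=1-\lambda_2(\mP)$. The \emph{sample complexity} is the total number of oracle calls. In a \emph{computation round}, the clients simultaneously make at most one call each. For our algorithm, a \emph{communication round} is one product $\mP\mZ$ with $\mZ\in\BR^{n\times d}$, where client $i$ supplies and receives row $i$. Our lower bounds allow arbitrary messages between neighbors. As in \cite{chen,wan}, the clients share a random seed. They also know the network.

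The next proposition compares $\rho$ with the usual parameters. Its last inequality is the classical bound of Chung et al.~\cite{chung}.
\begin{proposition}\label{prop:rho}
Under Assumption~\ref{as:P}, we have $\frac14\le\rho\le\frac1{n^2}\sum_{i,j}\tau_{ij}\le\tm\le\lceil\gamma^{-1/2}\log_2(2n)\rceil$.
\end{proposition}

\subsection{Goldstein Stationary Points}
The Clarke subdifferential $\partial f(\vx)$ is the convex hull of all limits of gradients along sequences converging to $\vx$~\cite{clarke}.
\begin{definition}[\cite{goldstein,zhang}]
For Lipschitz $f$, let $\partial_\delta f(\vx)$ be the compact convex set ${\rm conv}\bigcup_{\vy\in\BB^d(\vx,\delta)}\partial f(\vy)$, and let $\|\nabla f(\vx)\|_\delta$ be the least norm of its elements. The point $\vx$ is $(\delta,\epsilon)$-Goldstein stationary if $\|\nabla f(\vx)\|_\delta\le\epsilon$.
\end{definition}

\subsection{Randomized Smoothing}
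For $\mu>0$, let $f_\mu(\vx)=\BE[f(\vx+\mu\vz)]$ with $\vz\sim\un(\BB^d(\vzero,1))$.
\begin{proposition}[see \cite{lint,ks}]\label{prop:smooth}
If $f$ is $L$-Lipschitz, then $f_\mu$ is continuously differentiable, $|f_\mu-f|\le\mu L$, and $\nabla f_\mu(\vx)=\BE[\nabla f(\vx+\mu\vz)]\in\partial_\mu f(\vx)$.
\end{proposition}

\section{The Algorithm Design}\label{sec:alg}
MOCS (Algorithm~\ref{alg:main}) builds on the conversion of \cite{cutkosky}. It runs $K$ epochs of $T=4^J$ iterations, and an online learner chooses each step from $\BB^d(\vzero,D)$. What is new is that we use one learner for each distance scale and couple the learners to each other.

\paragraph{Shells.}
By (\ref{eq:rho}), some client $o$ has $\frac1n\sum_i\sqrt{\tau_{oi}}\le\sqrt\rho$. We call it the root. With $\ell=\lceil\rho\rceil$, partition the clients into
\[
S_0=\{i:\tau_{oi}\le\ell\},\qquad S_j=\{i:4^{j-1}\ell<\tau_{oi}\le4^j\ell\}\quad(1\le j\le J),\qquad S_{J+1}=\{i:\tau_{oi}>4^J\ell\},
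\]
and set
\[
n_j=|S_j|,\qquad q_j=\frac1n\sum_{l=j}^{J+1}n_l,\qquad h_j=\frac1n\sum_{i\in S_j}f_i .
\]
Then $f=\sum_{j=0}^{J+1}h_j$, and $h_j$ is $(Ln_j/n)$-Lipschitz. The last shell is never sampled.

\paragraph{Coupled learners.}
For $0\le j\le J$, learner $j$ holds a direction $\vy_{j,k}$ fixed during the block of iterations $I_{j,k}=\{(k-1)4^j+1,\dots,k4^j\}$. We write $\vv_{t,j}$ for its direction at iteration $t$. Only $\vv_{t,0}$ moves the iterate. The other learners act on it through the penalty $L\sum_{j=1}^Jq_j\|\vv_{t,j}-\vv_{t,j-1}\|$, whose partial subgradients are
\begin{align}\label{eq:c}
\vc_{t,j}=\ve_{t,j}-\ve_{t,j+1},\qquad
\ve_{t,j}=\begin{cases}Lq_j\sgn(\vv_{t,j}-\vv_{t,j-1}),&1\le j\le J,\\ \vzero,&j\in\{0,J+1\}.\end{cases}
\end{align}
Distance penalties of this type are used in \cite{co} to enforce constraints in online learning. Feedback about block $k$ travels during block $k+1$ and is used in block $k+2$. Each learner therefore alternates between two runs of projected gradient descent, which is the device of Weinberger and Ordentlich~\cite{wo}.

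\paragraph{Shell sampling.}
We use a balanced form of the client-data sampling of \cite{chen}. Let $b=1+\sigma^2/L^2$ and $b_j=\lceil3^jb\,n_j/n\rceil$. To estimate $\nabla h_j(\vw)$, give $\lfloor b_j/n_j\rfloor$ oracle calls to each client of $S_j$. Give one more call to each member of a uniformly random subset of $S_j$ of size $b_j\bmod n_j$. If client $i$ receives $m_i$ calls, the estimate is
\begin{align}\label{eq:est}
{\rm ShellGrad}(j,\vw)=\frac{n_j}{nb_j}\sum_{i\in S_j}\sum_{l=1}^{m_i}\nabla F_i(\vw;\vxi_{i,l}).
\end{align}
It is $\vzero$ if $S_j$ is empty.

\begin{algorithm}[t]
\caption{Multiscale Online-to-Nonconvex Conversion with Shell Sampling (MOCS), as run by the root}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $T=4^J$, $D$, $\mu$, and step sizes $\eta_0,\dots,\eta_J$
\STATE \textbf{Initialization:} $\vx_0=\vzero$ and $\vy_{j,1}=\vy_{j,2}=\vzero$ for $0\le j\le J$
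\FOR{$t=1,\dots,KT$}
\STATE $\vv_{t,j}=\vy_{j,\lceil t/4^j\rceil}$ for $0\le j\le J$, and compute $\vc_{t,0},\dots,\vc_{t,J}$ by (\ref{eq:c})
\STATE $\vx_t=\vx_{t-1}+\vv_{t,0}$
\FOR{each $j\le J$ such that $k=t/4^j$ is an integer}
\STATE draw $t'\sim\un(I_{j,k})$, $s\sim\un([0,1])$, and $\vz\sim\un(\BB^d(\vzero,1))$
\STATE request $\vg_{j,k}=\vc_{t',j}+{\rm ShellGrad}(j,\ \vx_{t'-1}+s\vv_{t',0}+\mu\vz)$, and continue without waiting
\STATE when the reply arrives, set $\vy_{j,k+2}=\clip(\vy_{j,k}-\eta_j\vg_{j,k},D)$
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} draw $\vw^{\rm out}\sim\un(\{\vx_0,\vx_T,\dots,\vx_{(K-1)T}\})$ and send it to all clients
\end{algorithmic}
\end{algorithm}

\begin{remark}
All gradients in one request are evaluated at the same point. There is no consensus error, and the Lipschitz constant of $\nabla f_\mu$ is never used. This is why $d$ does not appear in our bounds, even inside a logarithm.
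\end{remark}

\section{The Complexity Analysis}
We first analyze MOCS and then show that none of its three costs can be improved. All proofs are in the appendix.

\subsection{Analysis for the Upper Bound}
Requests to different shells are in transit at the same time, much as in the pipelined scheme of Agarwal and Duchi~\cite{agarwal}. The first lemma shows that plain gossip can carry all of them.

\begin{lemma}\label{lem:relay}
Under Assumption~\ref{as:P}, Algorithm~\ref{alg:main} can be executed exactly with at most $24\ell KT+3\tm$ communication rounds, $(b+\frac43)KT$ oracle calls, and $(\frac{4b}n+\frac43)KT$ computation rounds.
\end{lemma}

The choice of the root and of $\ell$ enters the convergence analysis only through the next bound.
\begin{lemma}\label{lem:mass}
It holds that $\sum_{j=0}^{J+1}2^jq_j\le5$.
\end{lemma}

Define
\[
\vn_{t,j}=\int_0^1\nabla(h_j)_\mu(\vx_{t-1}+s\vv_{t,0})\,{\rm d}s,\qquad \vn_t=\sum_{j=0}^{J+1}\vn_{t,j},
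\]
so that $\|\vn_{t,j}\|\le Ln_j/n$ and
\begin{align}\label{eq:ftc}
f_\mu(\vx_t)-f_\mu(\vx_{t-1})=\langle\vn_t,\vv_{t,0}\rangle .
\end{align}
The penalty splits the regret of the steps actually taken into one term per learner.

\begin{lemma}\label{lem:split}
Under Assumption~\ref{as:lip}, for all $t$ and all $\vu\in\BB^d(\vzero,D)$,
\[
\langle\vn_t,\vv_{t,0}-\vu\rangle\le\sum_{j=0}^J\langle\vn_{t,j}+\vc_{t,j},\vv_{t,j}-\vu\rangle+2DLq_{J+1}.
\]
\end{lemma}

\begin{lemma}\label{lem:regret}
Under Assumptions~\ref{as:lip} and~\ref{as:oracle}, let $\Lambda_j=L(2q_j+3^{-j}/4)$ and $\eta_j=2^{j+1}D/(\Lambda_j\sqrt T)$. For every epoch $e\in[K]$ and every $0\le j\le J$,
\[
\BE\Bigg[\max_{\|\vu\|\le D}\sum_{t=(e-1)T+1}^{eT}\langle\vn_{t,j}+\vc_{t,j},\vv_{t,j}-\vu\rangle\Bigg]\le4\cdot2^j\Lambda_jD\sqrt T .
\]
\end{lemma}

Learner $j$ thus loses a factor $2^j$ by being slow and gains a factor of about $q_j$ by serving few clients. Lemma~\ref{lem:mass} sums these contributions to a constant, which gives our first main result.

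\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:lip}--\ref{as:P}, let $0<\epsilon\le\min\{L,\Delta/\delta\}$. Let $T$ be the least power of $4$ with $T\ge(86L/\epsilon)^2$, and take $K=\lceil8\Delta/(\delta\epsilon)\rceil$, $D=\delta/(2T)$, $\mu=\min\{\delta/2,\Delta/L\}$, and $\eta_j$ as in Lemma~\ref{lem:regret}. Then the point that Algorithm~\ref{alg:main} delivers to all clients satisfies $\BE[\|\nabla f(\vw^{\rm out})\|_\delta]\le\epsilon$.
\end{theorem}

\begin{corollary}\label{cor:upper}
In the setting of Theorem~\ref{thm:upper}, the sample complexity, computation rounds and communication rounds of MOCS are respectively
\[
\fO\bigg(\frac{(L^2+\sigma^2)\Delta}{\delta\epsilon^3}\bigg),\qquad
\fO\bigg(\frac{(L^2+\sigma^2/n)\Delta}{\delta\epsilon^3}\bigg),\qquad
\fO\bigg(\frac{\rho L^2\Delta}{\delta\epsilon^3}+\tm\bigg).
\]
\end{corollary}

\begin{remark}
Each iteration of \DOCS{} uses $\Omega(\gamma^{-1/2}\log n)$ gossip rounds \cite[Lemma~1]{chen}. By Proposition~\ref{prop:rho}, our communication bound is therefore at least as good for every network and every batch size, over the whole range of $\epsilon$ in Theorem~\ref{thm:upper}. In exchange, MOCS uses a root and the distances to it, whereas \DOCS{} needs only the local weights and $\lambda_2(\mP)$.
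\end{remark}

\subsection{Analysis for the Lower Bound}
We consider a class of algorithms with no linear-span or zero-respecting restriction.

\begin{definition}\label{def:alg}
An \emph{$r$-round algorithm} runs in phases $0,\dots,r$. In each phase, every client adaptively queries its own oracle at arbitrary points. Between consecutive phases, it sends arbitrary messages to its neighbors. After phase $r$, client $i$ outputs $\vw_i^{\rm out}$. Each action of a client is a measurable function of the shared seed and of that client's history. Each client makes at most $e^{\sqrt d}$ queries in total.
\end{definition}

Some limit on queries is needed, since otherwise the clients could learn their functions and send them to each other. We work in the range
\begin{align}\label{eq:range}
0<\epsilon\le\frac1{200}\min\bigg\{\frac\Delta\delta,\ \frac{\delta L^2}\Delta,\ L\sqrt{\frac\rho\tm}\bigg\}.
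\end{align}
When $\rho=\Theta(\tm)$, as on rings, stars and expanders, this is the range of the single-machine bound \cite[Theorem~3.1]{kornowski}, up to constants.

As in \cite{kornowski}, our hard instance has $\Theta(\Delta/(\delta\epsilon))$ blocks of hidden directions $\vu_1,\vu_2,\dots$, and we rule out stationarity with a test vector that correlates with all nearby gradients. We hide the directions by a random rotation, as in \cite{carmon}.

The new ingredient is that a client does not see $\vu_s$ itself. Client $j$ sees a slightly perturbed copy $\va_{s,j}$, and all the copies are linearly independent. A query point therefore records whose information was used to build it. If the last copy in the point is $\va_{s,j}$, the oracle of client $i$ reveals at most $\tau_{ij}$ further directions. That copy needed $\tau_{ij}$ rounds to reach $i$, so the network gains at most one direction per round. On the other hand, a unit vector spread over $\tau$ directions has coordinate sum $\sqrt\tau$. Averaging over the clients gives coordinate sum of order $\sqrt\rho$, which allows blocks of length $\Theta(\rho L^2/\epsilon^2)$.

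\begin{lemma}\label{lem:hard}
Fix a connected network and parameters satisfying (\ref{eq:range}). There are integers $M$ and $r^*=\Omega(\rho L^2\Delta\delta^{-1}\epsilon^{-3})$, numbers $R,\alpha>0$, and subspaces $V_{i,r}\subseteq\BR^M$ for $i\in[n]$ and $0\le r\le r^*$, such that $V_{j,r-1}\subseteq V_{i,r}$ whenever $\tau_{ij}\le1$ and the following holds. Let $\mQ_{i,r}$ be the orthogonal projection onto $V_{i,r}$. For $d\ge M$ and $\mU\in\BR^{d\times M}$ with orthonormal columns, define the open set
\[
\fX_{i,r}=\{\vx\in\BR^d:\|\vx\|>2R\ \text{ or }\ \dist(\mU^\top\vx,V_{i,r})<\alpha\}.
\]
Then there are infinitely differentiable functions $f_i$ and $f_{i,r}$ on $\BR^d$, depending smoothly on $\mU$, such that:
\begin{itemize}
\item[(a)] $f_1,\dots,f_n$ satisfy Assumptions~\ref{as:lip} and~\ref{as:gap};
\item[(b)] $f_{i,r}=f_i$ on $\fX_{i,r}$, and $f_{i,r}$ depends on $\mU$ only through $\mU\mQ_{i,r}$;
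\item[(c)] $f=\frac1n\sum_if_i$ satisfies $\|\nabla f(\vx)\|_\delta\ge2\epsilon$ for all $\vx\in\bigcup_i\fX_{i,r^*}$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix a connected network with $n\ge2$ and parameters satisfying (\ref{eq:range}). There are $r^*=\Omega(\rho L^2\Delta\delta^{-1}\epsilon^{-3})$ and $d_0$ with the following property. For every $d\ge d_0$ and every $r^*$-round algorithm with access to exact values and gradients, some instance satisfying Assumptions~\ref{as:lip} and~\ref{as:gap} has
\[
\Pr\big[\|\nabla f(\vw_i^{\rm out})\|_\delta\ge2\epsilon\ \text{ for all }i\in[n]\big]\ge\tfrac34 .
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
Fix a connected network and parameters satisfying (\ref{eq:range}), and let $d$ be sufficiently large. Suppose an algorithm as in Definition~\ref{def:alg} guarantees $\BE[\|\nabla f(\vw_i^{\rm out})\|_\delta]\le\epsilon$ at some client $i$ under Assumptions~\ref{as:lip}--\ref{as:P}. Then its worst-case sample complexity, computation rounds and communication rounds are respectively
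\[
\Omega\bigg(\frac{(L^2+\sigma^2)\Delta}{\delta\epsilon^3}\bigg),\qquad
\Omega\bigg(\frac{(L^2+\sigma^2/n)\Delta}{\delta\epsilon^3}\bigg),\qquad
\Omega\bigg(\frac{\rho L^2\Delta}{\delta\epsilon^3}+\tm\bigg).
\]
\end{corollary}

\begin{remark}
The sample bound is essentially known from \cite{arjevani,cutkosky,kornowski}, and we include it so that all three bounds hold in one model. The threshold $d_0$ depends on the network and on $L,\Delta,\delta,\epsilon$, and our construction makes it very large. The lower bounds thus concern dimension-free guarantees. They do not exclude faster methods in moderate dimension.
\end{remark}

\section{Examples}\label{sec:ex}
Table~\ref{tab:ex} evaluates $\rho$ on five families of networks, with the calculations in Appendix~\ref{app:net}. The lollipop is a clique with a path of $\lfloor n^{2/3}\rfloor$ clients attached. It shows that neither the diameter nor the mean distance can replace $\rho$. The expander shows that $\gamma^{-1/2}$ can also be too small. In particular, no dimension-free method needs only $\fO(\gamma^{-1/2}L^2\Delta\delta^{-1}\epsilon^{-3})$ rounds on all networks, so the logarithms in \cite{chen,wan} cannot all be removed.

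\begin{table}[h]
\centering
\caption{Network parameters. The lower bounds on $\gamma^{-1/2}$ hold for every mixing matrix satisfying Assumption~\ref{as:P}. For the expander we use the lazy random walk.}\label{tab:ex}
\smallskip
\begin{tabular}{lcccc}
\toprule
Network & $\gamma^{-1/2}$ & Diameter & Mean distance & $\rho$\\
\midrule
Ring & $\Omega(n)$ & $\Theta(n)$ & $\Theta(n)$ & $\Theta(n)$\\
Star & $\Omega(\sqrt n)$ & $\Theta(1)$ & $\Theta(1)$ & $\Theta(1)$\\
Complete binary tree & $\Omega(\sqrt n)$ & $\Theta(\log n)$ & $\Theta(\log n)$ & $\Theta(\log n)$\\
Lollipop & $\Omega(n^{2/3})$ & $\Theta(n^{2/3})$ & $\Theta(n^{1/3})$ & $\Theta(1)$\\
$3$-regular expander & $\Theta(1)$ & $\Theta(\log n)$ & $\Theta(\log n)$ & $\Theta(\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For small $\epsilon$, a network affects the dimension-free communication cost of Goldstein stationarity only through $\rho$, and one algorithm is optimal in all three cost measures. It remains open whether this rate can be reached without a distinguished root or knowledge of distances, and how large the dimension must be for the lower bound to hold.

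\appendix
\section{Some Useful Lemmas}
In the appendix, smooth means infinitely differentiable. We fix a smooth function $\omega:\BR\to[0,1]$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $0\le\omega'\le2$.

\begin{lemma}[{\cite[Lemma 2.2]{ball}}]\label{lem:cap}
If $\vz$ is uniform on the unit sphere of $\BR^k$ and $\|\vx\|\le1$, then $\Pr[|\langle\vz,\vx\rangle|\ge a]\le2e^{-ka^2/2}$ for all $a>0$.
\end{lemma}

The next lemma takes a function whose gradient is almost tangent to a chain of subspaces and makes it exactly constant in the normal directions near them.

\begin{lemma}\label{lem:flat}
Let $V_1\subseteq\dots\subseteq V_k$ be subspaces of $\BR^M$ with orthogonal projections $\mQ_l$, let $\fB$ be a closed ball about the origin, and let $\beta>0$. Suppose $\phi:\BR^M\to\BR$ is smooth and $\dist(\nabla\phi(\vy),V_l)\le\beta$ for all $l$ and all $\vy\in V_l\cap\fB$. Then there are $\alpha>0$ and a smooth map $\Pi$ with $\Pi(\vzero)=\vzero$ such that $\tilde\phi=\phi\circ\Pi$ satisfies
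\[
\|\nabla\tilde\phi-\nabla\phi\|\le6^k\beta\ \text{ on }\fB,\qquad\text{and}\qquad\tilde\phi(\vy)=\tilde\phi(\mQ_l\vy)\ \text{ whenever }\dist(\vy,V_l)\le\alpha .
\]
\end{lemma}
\begin{proof}
For numbers $\alpha_1,\dots,\alpha_k>0$, to be chosen in this order, define
\[
\Pi_l(\vy)=\mQ_l\vy+\omega\big(\dist(\vy,V_l)/\alpha_l\big)(\mI-\mQ_l)\vy,\qquad\phi_0=\phi,\qquad\phi_l=\phi_{l-1}\circ\Pi_l .
\]
The map $\Pi_l$ is smooth, fixes $\vzero$, and sends $\fB$ into $\fB$. Its Jacobian $\Pi_l'$ is symmetric and is the identity on $V_l$. On $V_l^\perp$ its eigenvalues are $\omega(a)$ and $\omega(a)+a\omega'(a)$, where $a=\dist(\vy,V_l)/\alpha_l$, and these lie in $[0,5]$. Hence $\|(\Pi_l'(\vy)-\mI)\vg\|\le4\dist(\vg,V_l)$ for all $\vg$.

Let $e_l=\max_\fB\|\nabla\phi_l-\nabla\phi\|$ and take $\vy\in\fB$. If $\dist(\vy,V_l)>2\alpha_l$, then $\nabla\phi_l(\vy)=\nabla\phi_{l-1}(\vy)$. Otherwise $\vy$, $\Pi_l(\vy)$ and $\mQ_l\vy$ lie in $\fB$ within distance $2\alpha_l$ of each other. Since $\nabla\phi_{l-1}$ is uniformly continuous on $\fB$, for small enough $\alpha_l$ we get
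\begin{align*}
\|\nabla\phi_l(\vy)-\nabla\phi_{l-1}(\vy)\|
&\le\|\nabla\phi_{l-1}(\Pi_l(\vy))-\nabla\phi_{l-1}(\vy)\|+4\dist(\nabla\phi_{l-1}(\Pi_l(\vy)),V_l)\\
&\le\beta+4\dist(\nabla\phi_{l-1}(\mQ_l\vy),V_l)\le5(\beta+e_{l-1}).
\end{align*}
Thus $e_l+\beta\le6(e_{l-1}+\beta)$, and so $e_k\le6^k\beta$.

Take $\Pi=\Pi_1\circ\dots\circ\Pi_k$ and $\alpha=\min_l\alpha_l$. For $l'>l$, the map $\Pi_{l'}$ only shrinks the component in $V_{l'}^\perp\subseteq V_l^\perp$. It therefore preserves $\mQ_l\vy$ and does not increase $\dist(\vy,V_l)$. If $\dist(\vy,V_l)\le\alpha$, it follows that $\Pi_l\circ\dots\circ\Pi_k$ maps both $\vy$ and $\mQ_l\vy$ to $\mQ_l\vy$. Hence $\Pi(\vy)=\Pi(\mQ_l\vy)$.
\end{proof}

\section{Bounds for the Network Parameter}\label{app:net}
\subsection{Proof of Proposition~\ref{prop:rho}}
\begin{proof}
Distinct clients are at distance at least one, so $\sqrt\rho\ge1-1/n\ge1/2$. The second inequality is Jensen's, and the third is immediate. If $\gamma=1$, then $\mP=\vone\vone^\top/n$ and $\tm=1$. Otherwise let $r=\lceil\gamma^{-1/2}\log_2(2n)\rceil$, let $C_r$ be the Chebyshev polynomial of degree $r$, and set $p(\lambda)=C_r(\frac\lambda{1-\gamma})/C_r(\frac1{1-\gamma})$. We have
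\[
C_r\big(\tfrac1{1-\gamma}\big)>\tfrac12(1+\sqrt\gamma)^r\ge\tfrac12\,2^{r\sqrt\gamma}\ge n .
\]
So $p(\mP)-\vone\vone^\top/n$ has spectral norm less than $1/n$, and every entry of $p(\mP)$ is positive. Since $p$ has degree $r$, this forces $\tm\le r$.
\end{proof}

\subsection{The Entries of Table~\ref{tab:ex}}
If every ball of radius $r$ contains at most $n/2$ clients, then $\rho\ge r/4$. This gives $\rho=\Omega(n)$ on the ring and $\rho=\Omega(\log n)$ on graphs of maximum degree $3$. With Proposition~\ref{prop:rho}, it yields the last three columns for all rows except the lollipop. For the lollipop with a path of $k=\lfloor n^{2/3}\rfloor$ clients, we have $\sqrt\rho\le1+(2k/n)\sqrt{k+1}=\fO(1)$, and the mean distance is $\Theta(k^2/n)$.

For the first column, every nonconstant $\vz\in\BR^n$ with mean $\bar z$ satisfies
\[
\gamma\le\frac{\sum_{i<j}p_{ij}(z_i-z_j)^2}{\sum_i(z_i-\bar z)^2}.
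\]
On the ring, $z_i=\tau_{1i}$ gives $\gamma=\fO(n/n^3)$. On the star, some leaf has weight at most $1/(n-1)$ to the center, and its indicator gives $\gamma=\fO(1/n)$. On the tree, the indicator of one of the two main subtrees gives $\gamma=\fO(1/n)$. On the lollipop, the distance to the clique gives $\gamma=\fO(k/k^3)$.

\section{Proofs for the Upper Bound}
\subsection{Proof of Lemma~\ref{lem:relay}}
\begin{proof}
\emph{Relaying by gossip.} Layer $s$ consists of the clients with $\tau_{oi}=s$. For $i$ in layer $s\ge1$, let $\pi_i>0$ be the sum of $p_{ii'}$ over $i'$ in layer $s-1$. Every client has an outward register and an inward register in $\BR^d$, both initially zero. A client in layer $s$ hears only from layers $s-1$, $s$ and $s+1$, which are distinct modulo $3$. One \emph{tick} consists of the following six gossip rounds, after which all registers are overwritten.

For each $c\in\{0,1,2\}$, the layers congruent to $c$ modulo $3$ supply their outward registers, and the others supply zero. Suppose the outward register is the same throughout each layer. In the round with $c\equiv s-1$, client $i$ of layer $s\ge1$ receives $\pi_i$ times the register of layer $s-1$. It divides by $\pi_i$ and stores the result. So the outward registers remain constant on layers and move out by one layer per tick.

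For each $c\in\{0,1,2\}$, each client $i\ne o$ in a layer congruent to $c$ supplies its inward register divided by $\pi_i$, and the others supply zero. A client of layer $s$ stores what it receives in the round with $c\equiv s+1$. Since $\mP$ is symmetric, the new inward registers of layer $s$ sum to the old inward registers of layer $s+1$. So the layer sums move in by one layer per tick.

Measure time in ticks. A vector written outward by the root at time $a$ reaches client $i$ at time $a+\tau_{oi}$. The inward register of the root at time $a$ is the sum over $i$ of what client $i$ added to its own inward register at time $a-\tau_{oi}$.

\emph{Schedule.} The root performs iteration $t$ at time $4\ell t$. With $r_j=4^j\ell$, the query point of request $(j,k)$ is then known at time $4kr_j$. The root writes it outward at time $(4k+1)r_j$. All clients of $S_j$ have it by time $(4k+2)r_j$, and they make their oracle calls together at that time. Client $i\in S_j$ adds its part of (\ref{eq:est}) to its inward register at time $(4k+3)r_j-\tau_{oi}\ge(4k+2)r_j$. The root reads the sum at time $(4k+3)r_j$. This is early enough, because $\vy_{j,k+2}$ is first used after time $(4k+4)r_j$.

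A number of the form $4^j\cdot(\text{odd})$ determines $j$. Hence different requests have different sending times and different reading times, and they do not interfere. Requests still pending after iteration $KT$ do not affect the output and are dropped.

\emph{Counting.} The iterations take $4\ell KT$ ticks, or $24\ell KT$ gossip rounds. Sending the output takes at most $3\tm$ more. There are $KT/4^j$ requests of scale $j$. Each uses $b_j\le3^jbn_j/n+1$ calls, of which at most $\lceil b_j/n_j\rceil\le3^jb/n+1$ fall on any one client. Summing over $j$, with $\sum_jn_j\le n$, $\sum_j(3/4)^j\le4$ and $\sum_j4^{-j}\le4/3$, gives the other two bounds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mass}}
\begin{proof}
Let $a_i=\sqrt{\tau_{oi}/\ell}$, so that $\frac1n\sum_ia_i\le1$. For $j\ge1$, client $i$ is counted in $q_j$ exactly when $2^{j-1}<a_i$. The sum of $2^j$ over such $j$ is at most $4a_i$. Since $q_0=1$, the total is at most $1+\frac4n\sum_ia_i\le5$.
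\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
We omit the index $t$. By (\ref{eq:c}), $\sum_{j=0}^J\vc_j=\vzero$, and summation by parts gives
\[
\sum_{j=0}^J\langle\vc_j,\vv_j-\vu\rangle=\sum_{l=1}^J\langle\ve_l,\vv_l-\vv_{l-1}\rangle=L\sum_{l=1}^Jq_l\|\vv_l-\vv_{l-1}\|.
\]
Also,
\[
\sum_{j=0}^J\langle\vn_j,\vv_0-\vv_j\rangle=\sum_{l=1}^J\Big\langle\sum_{j=l}^J\vn_j,\ \vv_{l-1}-\vv_l\Big\rangle\le L\sum_{l=1}^Jq_l\|\vv_l-\vv_{l-1}\|.
\]
Together these give $\sum_{j=0}^J\langle\vn_j,\vv_0-\vu\rangle\le\sum_{j=0}^J\langle\vn_j+\vc_j,\vv_j-\vu\rangle$. Finally, $\langle\vn_{J+1},\vv_0-\vu\rangle\le2DLq_{J+1}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}
\begin{proof}
For the analysis, treat the dropped requests as answered. Order the requests $(j,k)$ by $k4^j$ and then by $j$. Let $\BE_{j,k}$ denote expectation given all randomness of the requests before $(j,k)$. The iterates and directions up to iteration $k4^j$ are determined by that randomness. By Proposition~\ref{prop:smooth}, and since (\ref{eq:est}) is unbiased,
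\[
\bar\vg_{j,k}\triangleq\BE_{j,k}[\vg_{j,k}]=4^{-j}\sum_{t\in I_{j,k}}(\vn_{t,j}+\vc_{t,j}).
\]
Here the query point $\vw$ has a density, so Assumption~\ref{as:oracle} applies to it almost surely.

\emph{Second moment.} Condition also on $t'$ and $\vw$. The mean of $\vg_{j,k}$ is then $\vc_{t',j}+\nabla h_j(\vw)$, whose norm is at most $L(q_j+q_{j+1})+L(q_j-q_{j+1})=2Lq_j$. If $S_j$ is empty, the variance is zero. Otherwise, oracle noise contributes at most $b_j\sigma^2$ to the variance of the double sum in (\ref{eq:est}). The random subset contributes at most $b_jL^2$, because sampling without replacement has no larger variance than sampling with replacement. So the variance of $\vg_{j,k}$ is at most
\[
\frac{n_j^2}{n^2}\cdot\frac{L^2+\sigma^2}{b_j}\le\frac{L^2n_j}{3^jn}\le3^{-j}L^2q_j .
\]
Therefore $\BE_{j,k}\|\vg_{j,k}\|^2\le L^2(4q_j^2+3^{-j}q_j)\le\Lambda_j^2$.

\emph{Regret.} Let $k$ range over the $T_j=T/4^j$ blocks of the epoch, and note that $\eta_j=2D/(\Lambda_j\sqrt{T_j})$. Projection is nonexpansive, so every $\vu\in\BB^d(\vzero,D)$ satisfies
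\[
\langle\vg_{j,k},\vy_{j,k}-\vu\rangle\le\frac{\|\vy_{j,k}-\vu\|^2-\|\vy_{j,k+2}-\vu\|^2}{2\eta_j}+\frac{\eta_j}2\|\vg_{j,k}\|^2 .
\]
Telescoping separately over odd and even $k$, we obtain
\begin{align*}
\max_{\|\vu\|\le D}\sum_k\langle\bar\vg_{j,k},\vy_{j,k}-\vu\rangle
\le{}&\frac{4D^2}{\eta_j}+\frac{\eta_j}2\sum_k\|\vg_{j,k}\|^2\\
&+\sum_k\langle\bar\vg_{j,k}-\vg_{j,k},\vy_{j,k}\rangle+D\Big\|\sum_k(\bar\vg_{j,k}-\vg_{j,k})\Big\|.
\end{align*}
The first two terms have total expectation at most $3D\Lambda_j\sqrt{T_j}$. The vectors $\bar\vg_{j,k}-\vg_{j,k}$ are martingale differences. So the third term has mean zero, and the fourth has mean at most $D\Lambda_j\sqrt{T_j}$. Multiplying by the block length $4^j$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Fix an epoch $e$, and let $\bar\vn_e$ be the average of $\vn_t$ over it. Every segment $[\vx_{t-1},\vx_t]$ of the epoch lies within $DT=\delta/2$ of $\vx_{(e-1)T}$, and $\mu\le\delta/2$. Proposition~\ref{prop:smooth} thus gives $\bar\vn_e\in\partial_\delta f(\vx_{(e-1)T})$.

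Sum Lemma~\ref{lem:split} over the epoch with $\vu=-D\sgn(\bar\vn_e)$. By (\ref{eq:ftc}), Lemma~\ref{lem:regret}, the identity $2T=2^{J+1}\sqrt T$, and Lemma~\ref{lem:mass},
\begin{align*}
\BE[f_\mu(\vx_{eT})-f_\mu(\vx_{(e-1)T})]+DT\,\BE\|\bar\vn_e\|
&\le DL\sqrt T\Bigg(8\sum_{j=0}^J2^jq_j+\sum_{j=0}^J\Big(\frac23\Big)^j+2^{J+1}q_{J+1}\Bigg)\\
&\le43DL\sqrt T .
\end{align*}
Since $f_\mu\ge\inf f$, we have $f_\mu(\vzero)-\inf f_\mu\le\Delta+\mu L\le2\Delta$. Averaging over the epochs yields
\[
\BE[\|\nabla f(\vw^{\rm out})\|_\delta]\le\frac1K\sum_{e=1}^K\BE\|\bar\vn_e\|\le\frac{4\Delta}{K\delta}+\frac{43L}{\sqrt T}\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:upper}}
\begin{proof}
The condition $\epsilon\le\min\{L,\Delta/\delta\}$ gives $KT=\fO(L^2\Delta\delta^{-1}\epsilon^{-3})$, and $\rho\ge1/4$ gives $\ell\le4\rho$. Substitute these and $b=1+\sigma^2/L^2$ into Lemma~\ref{lem:relay}.
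\end{proof}

\section{Proofs for the Lower Bound}
The notation introduced in this section is independent of that for Algorithm~\ref{alg:main}.

\subsection{Proof of Lemma~\ref{lem:hard}}
\begin{proof}
Set
\begin{gather*}
B=\Big\lfloor\frac\Delta{42\delta\epsilon}\Big\rfloor,\qquad m=\Big\lfloor\frac{\rho L^2}{3200\epsilon^2}\Big\rfloor,\qquad N=(B+1)m,\qquad M=nN,\qquad r^*=(B-2)m,\\
R=\frac{8(\Delta+2L\delta)}\epsilon,\qquad\kappa=\frac{\epsilon}{12\cdot6^NL}.
\end{gather*}
Condition (\ref{eq:range}) implies
\begin{align}\label{eq:params}
B\ge4,\qquad m\ge\tm,\qquad10\epsilon\sqrt B\le L/4,\qquad\epsilon\le L/200 .
\end{align}
In particular, $r^*=\Omega(\rho L^2\Delta\delta^{-1}\epsilon^{-3})$.

\medskip\noindent\textbf{Step 1: directions and their copies.}
Split $\BR^M$ into $N$ orthogonal subspaces of dimension $n$, called levels. In level $s$, choose a unit vector $\vu_s$ and a basis $\va_{s,1},\dots,\va_{s,n}$ with $\|\va_{s,j}-\vu_s\|\le\kappa$ for all $j$. Let $\mE_s$ be the orthogonal projection onto $\spn\{\vu_1,\dots,\vu_s\}$, with $\mE_0=\vzero$. Let $\vy_{>s}$ be the component of $\vy$ in the levels above $s$. Define
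\[
V_{i,r}=\spn\{\va_{s,j}:s+\tau_{ij}\le r+\tm\}.
\]
The triangle inequality gives $V_{j,r-1}\subseteq V_{i,r}$ whenever $\tau_{ij}\le1$.

For $s\ge0$ and $k\ge1$, put $\ve_{s,k}=k^{-1/2}(\vu_{s+1}+\dots+\vu_{s+k})$, where $\vu_{s'}=\vzero$ for $s'>N$. Put $\ve_{s,0}=\vzero$. The block vectors $\vv_k=\ve_{(k-1)m,m}$ for $1\le k\le B+1$ are orthonormal.

Fix $s\in\{0,\dots,N\}$ and a client $j$. Assign each ordered pair of clients $(i',i'')$ to whichever of the two is farther from $j$, choosing $i'$ in a tie. Define
\[
\vg^i_{s,j}=\frac1n\sum_{(i',i'')\text{ assigned to }i}\ve_{s,\lceil\tau_{i'i''}/2\rceil}.
\]
A client receives at most $2n$ pairs. If $(i',i'')$ is assigned to $i$, then $\lceil\tau_{i'i''}/2\rceil\le\tau_{ij}$ by the triangle inequality. Hence
\begin{align}\label{eq:g}
\|\vg^i_{s,j}\|\le2,\qquad\vg^i_{s,j}\in\spn\{\vu_{s'}:s<s'\le s+\tau_{ij}\},\qquad
\frac1n\sum_{i=1}^n\vg^i_{s,j}=\bar\vg_s\triangleq\frac1{n^2}\sum_{i',i''}\ve_{s,\lceil\tau_{i'i''}/2\rceil}.
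\end{align}

\medskip\noindent\textbf{Step 2: local pieces.}
Fix a smooth $\psi:\BR\to\BR$ with $\psi(0)=0$ and $0\le\psi'\le1$, such that $\psi'=1$ on $[-3\delta,3\delta]$ and $\psi'=0$ outside $[-4\delta,4\delta]$. Then $|\psi(a)|\le4\delta$ and $|a\psi'(a)|\le4\delta$ for all $a$. Number the pairs $(s,j)\in[N]\times[n]$ lexicographically by $p=1,\dots,M$, and let $p=0$ stand for $(s,j)=(0,1)$. For $p=(s,j)$, define
\[
\Psi(\vy)=10\epsilon\sum_{k=1}^B\psi(\langle\vv_k,\vy\rangle),\qquad H_p^i(\vy)=\Psi(\mE_s\vy)+\frac L4\langle\vg^i_{s,j},\vy\rangle .
\]
By (\ref{eq:params}), $\Psi$ is $(L/4)$-Lipschitz. Also $\Psi(\vy)=\Psi(\mE_N\vy)$. With (\ref{eq:g}), this gives
\begin{align}\label{eq:H}
\|\nabla H^i_p(\vy)\|\le\frac{3L}4,\qquad\nabla H_p^i(\vy)\in\spn\{\vu_{s'}:s'\le s+\tau_{ij}\},\qquad|H_p^i(\vy)-\Psi(\vy)|\le L\|\vy_{>s}\|.
\end{align}

\medskip\noindent\textbf{Step 3: gluing the pieces.}
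Expand $\vy=\sum_{p=1}^Mc_p(\vy)\va_p$ in the basis of copies, and let
\[
t_p(\vy)=\Big(\sum_{p'>p}c_{p'}(\vy)^2\Big)^{1/2},\qquad\text{so that}\quad t_0\ge t_1\ge\dots\ge t_M=0 .
\]
There is a constant $C$, depending only on the basis, such that every $t_p$ is $C$-Lipschitz and $\|\vy_{>s}\|\le Ct_p(\vy)$ for $p=(s,j)$. Choose $\nu>0$ with
\[
C\nu\le4\delta\epsilon/L\qquad\text{and}\qquad2(M+1)C^2\nu\le\kappa .
\]
Let $\theta(t)=1-\omega(2+\frac\nu2\log(t/\nu))$ for $t>0$, and $\theta(0)=1$. This function is smooth and nonincreasing. It equals $1$ near $0$, vanishes for $t\ge\nu$, and satisfies $t|\theta'(t)|\le\nu$. The functions
\[
\chi_0=\theta(t_0),\qquad\chi_p=\theta(t_p)-\theta(t_{p-1})\quad(1\le p\le M)
\]
are smooth and nonnegative, and they sum to $\theta(0)=1$. If $\chi_p(\vy)>0$, then $t_p(\vy)<\nu$, and for $p\ge1$ also $t_p(\vy)\ne t_{p-1}(\vy)$. Thus, for $p=(s,j)$,
\begin{align}\label{eq:active}
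\chi_p(\vy)>0\quad\Longrightarrow\quad\|\vy_{>s}\|\le4\delta\epsilon/L<\delta,\quad\text{and }c_p(\vy)\ne0\text{ if }p\ge1 .
\end{align}
Define
\[
\phi_i=\sum_{p=0}^M\chi_pH^i_p,\qquad\mG_i=\sum_{p=0}^M\chi_p\nabla H^i_p .
\]
When $\chi_p(\vy)>0$, (\ref{eq:g}) and (\ref{eq:active}) give $\frac L4|\langle\vg^i_{s,j},\vy\rangle|\le2\delta\epsilon$. So both $|H^i_p(\vy)|$ and $|\langle\nabla H_p^i(\vy),\vy\rangle|$ are at most $40B\delta\epsilon+2\delta\epsilon\le\Delta$. Consequently, for all $\vy$,
\begin{align}\label{eq:bounded}
\phi_i(\vzero)=0,\qquad|\phi_i(\vy)|\le\Delta,\qquad|\langle\mG_i(\vy),\vy\rangle|\le\Delta,\qquad\|\mG_i(\vy)\|\le3L/4 .
\end{align}
Since $t_p\le t_{p-1}$ and $t|\theta'(t)|\le\nu$, we have $t_p\|\nabla\chi_p\|\le2C\nu$. Using $\sum_p\nabla\chi_p=\vzero$ and (\ref{eq:H}), we get
\begin{align}\label{eq:glue}
\|\nabla\phi_i-\mG_i\|=\Big\|\sum_p(H_p^i-\Psi)\nabla\chi_p\Big\|\le\sum_pLC\,t_p\|\nabla\chi_p\|\le2(M+1)LC^2\nu\le\kappa L .
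\end{align}

\medskip\noindent\textbf{Step 4: hiding the unknown directions.}
Let $\vy\in V_{i,r}$ and suppose $\chi_p(\vy)>0$, where $p=(s,j)$. We claim that $s+\tau_{ij}\le r+\tm$. For $p=0$ this is trivial. For $p\ge1$ we have $c_p(\vy)\ne0$, so by linear independence $\va_p$ is one of the vectors spanning $V_{i,r}$, which proves the claim.

By (\ref{eq:H}), $\mG_i(\vy)$ is therefore a combination of the vectors $\vu_{s'}$ with $s'\le r+\tm$. Replace each such $\vu_{s'}$ by $\va_{s',i}\in V_{i,r}$. The errors lie in orthogonal levels, so $\dist(\mG_i(\vy),V_{i,r})\le\kappa L$. With (\ref{eq:glue}), this gives $\dist(\nabla\phi_i(\vy),V_{i,r})\le2\kappa L$.

For each $i$, apply Lemma~\ref{lem:flat} to $\phi_i$, the ball of radius $2R$, and the chain $V_{i,0}\subseteq\dots\subseteq V_{i,r^*}$, which has at most $N$ members. We obtain smooth functions $\tilde\phi_i$ and a common $\alpha\in(0,\delta]$ such that $\tilde\phi_i(\vzero)=0$, $|\tilde\phi_i|\le\Delta$, and
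\begin{align}
&\|\nabla\tilde\phi_i(\vy)-\mG_i(\vy)\|\le3\cdot6^N\kappa L=\epsilon/4&&\text{if }\|\vy\|\le2R,\label{eq:close}\\
&\tilde\phi_i(\vy)=\tilde\phi_i(\mQ_{i,r}\vy)&&\text{if }\dist(\vy,V_{i,r})\le\alpha .\label{eq:flat}
\end{align}

\medskip\noindent\textbf{Step 5: the instance, and properties (a) and (b).}
Let $\lambda(\vx)=1-\omega(\|\vx\|/R)$, which equals $1$ for $\|\vx\|\le R$ and $0$ for $\|\vx\|\ge2R$. Define
\begin{align*}
f_i(\vx)&=\lambda(\vx)\,\tilde\phi_i(\mU^\top\vx)+3\epsilon\sqrt{\delta^2+\|\vx\|^2},\\
f_{i,r}(\vx)&=\lambda(\vx)\,\tilde\phi_i(\mQ_{i,r}\mU^\top\vx)+3\epsilon\sqrt{\delta^2+\|\vx\|^2}.
\end{align*}
Property (b) follows from (\ref{eq:flat}). By (\ref{eq:close}) and $|\tilde\phi_i|\,\|\nabla\lambda\|\le2\Delta/R\le\epsilon/4$, all $\vx\in\BR^d$ satisfy
\begin{align}\label{eq:grad}
\bigg\|\nabla f_i(\vx)-\lambda(\vx)\,\mU\mG_i(\mU^\top\vx)-\frac{3\epsilon\,\vx}{\sqrt{\delta^2+\|\vx\|^2}}\bigg\|\le\frac\epsilon2 .
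\end{align}
Hence $\|\nabla f_i\|\le3L/4+7\epsilon/2\le L$. Also $f(\vzero)=3\epsilon\delta$ and $f\ge3\epsilon\delta-\Delta$. This proves (a).

\medskip\noindent\textbf{Step 6: property (c).}
Let $\vx\in\fX_{i,r^*}$. Since $f$ is smooth, it suffices to find a unit vector whose inner product with $\nabla f(\vx')$ is at least $2\epsilon$ for every $\vx'\in\BB^d(\vx,\delta)$.

\emph{Case 1: $\|\vx\|\ge R/2$.} By (\ref{eq:bounded}), (\ref{eq:grad}) and the inequality $a^2/\sqrt{\delta^2+a^2}\ge a-\delta$,
\[
\langle\nabla f(\vx'),\vx'\rangle\ge3\epsilon(\|\vx'\|-\delta)-\Delta-\tfrac\epsilon2\|\vx'\|.
\]
It follows that
\[
\langle\nabla f(\vx'),\vx\rangle\ge\tfrac52\epsilon\|\vx\|-\tfrac{11}2\epsilon\delta-\Delta-L\delta\ge\tfrac52\epsilon\|\vx\|-\tfrac18\epsilon R\ge2\epsilon\|\vx\|.
\]
So the vector $\vx/\|\vx\|$ works.

\emph{Case 2: $\|\vx\|<R/2$.} Now $\lambda=1$ on $\BB^d(\vx,\delta)$, and $\vy=\mU^\top\vx$ is within $\alpha\le\delta$ of $V_{i,r^*}$. This subspace lies in the levels up to $r^*+\tm\le(B-1)m$, so it is orthogonal to $\vv_B$. Hence $|\langle\vv_B,\vy\rangle|<2\delta$. Let $k\le B$ be the least index with $|\langle\vv_k,\vy\rangle|<2\delta$, and put $\vv=\vv_{k-1}+\vv_k+\vv_{k+1}$, where $\vv_0=\vzero$.

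Let $\vy'=\mU^\top\vx'$ and take any $p=(s,j)$ with $\chi_p(\vy')>0$. By (\ref{eq:g}),
\[
\frac1n\sum_{i'=1}^n\nabla H^{i'}_p(\vy')=\mE_s\nabla\Psi(\mE_s\vy')+\frac L4\bar\vg_s .
\]
Both terms on the right are nonnegative combinations of $\vu_1,\dots,\vu_N$, so both have nonnegative inner product with every block vector. We show that one of them has inner product at least $10\epsilon$ with $\vv$.

If $s\ge km$, then $\mE_s\vv_k=\vv_k$. Since $|\langle\vv_k,\vy'\rangle|\le3\delta$, the first term has inner product $10\epsilon\psi'(\langle\vv_k,\vy'\rangle)=10\epsilon$ with $\vv_k$.

Suppose instead that $s<km$. If $k\ge2$, the minimality of $k$ gives $|\langle\vv_{k-1},\vy'\rangle|\ge\delta$, while $\|\vy'_{>s}\|<\delta$ by (\ref{eq:active}). So $s>(k-2)m$, and this is also true when $k=1$. Moreover $s+\tm\le(k+1)m\le N$. Hence each of $\vu_{s+1},\dots,\vu_{s+\tm}$ has coefficient $m^{-1/2}$ in $\vv$, and
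\[
\frac L4\langle\bar\vg_s,\vv\rangle=\frac L{4\sqrt m}\cdot\frac1{n^2}\sum_{i',i''}\sqrt{\lceil\tau_{i'i''}/2\rceil}\ge\frac L4\sqrt{\frac\rho{2m}}\ge10\epsilon .
\]

Averaging with the weights $\chi_p(\vy')$ gives $\langle\frac1n\sum_{i'}\mG_{i'}(\vy'),\vv\rangle\ge10\epsilon$. Since $\|\vv\|\le\sqrt3$, (\ref{eq:grad}) yields
\[
\Big\langle\nabla f(\vx'),\frac{\mU\vv}{\|\vv\|}\Big\rangle\ge\frac{10\epsilon}{\sqrt3}-3\epsilon-\frac\epsilon2\ge2\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Take the objects of Lemma~\ref{lem:hard}, and note that $M,r^*,R,\alpha$ do not depend on $d$. Draw $\mU$ uniformly among the $d\times M$ matrices with orthonormal columns, independently of the seed. Consider the \emph{truncated run}, in which the queries of client $i$ in phase $r$ are answered using $f_{i,r}$.

In this run, the history of client $i$ through phase $r$ is a function of the seed and $\mU\mQ_{i,r}$. This follows by induction on $r$. Indeed, if $\tau_{ij}\le1$, then $V_{j,r-1}\subseteq V_{i,r}$, so $\mU\mQ_{i,r}$ determines $\mU\mQ_{j,r-1}$. Together with the seed, it therefore determines the earlier history of client $i$ and all messages that client receives. By property (b), it also determines the oracle of phase $r$.

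Condition on the seed and $\mU\mQ_{i,r}$. For each fixed unit vector $\ve\perp V_{i,r}$, the vector $\mU\ve$ is then uniform on the unit sphere of a subspace of dimension at least $d-M$. Let $\vx$ be a query of client $i$ in phase $r$, or its output if $r=r^*$. It is fixed under the conditioning. If $\|\vx\|>2R$, then $\vx\in\fX_{i,r}$. Otherwise, applying Lemma~\ref{lem:cap} to each vector of an orthonormal basis of $V_{i,r}^\perp$ gives
\[
\Pr[\vx\notin\fX_{i,r}]\le2M\exp\bigg(-\frac{(d-M)\alpha^2}{8R^2M}\bigg).
\]
There are at most $n(r^*+1)(e^{\sqrt d}+1)$ choices of client, phase and position within the phase. So for all large $d$, with probability at least $3/4$, every query and output of the truncated run lies in its set $\fX_{i,r}$.

On this event, $f_{i,r}$ agrees with $f_i$ in a neighborhood of every query, and the real run coincides with the truncated run. Property (c) then gives $\|\nabla f(\vw_i^{\rm out})\|_\delta\ge2\epsilon$ for all $i$. By averaging, some fixed $\mU$ makes this happen with probability at least $3/4$ over the seed. The resulting instance is admissible by property (a).
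\end{proof}

\subsection{Proof of Corollary~\ref{cor:lower}}
\begin{proof}
\emph{Communication.} Exact gradients satisfy Assumption~\ref{as:oracle}. With at most $r^*$ rounds, Theorem~\ref{thm:lower} gives an instance with $\BE[\|\nabla f(\vw_i^{\rm out})\|_\delta]\ge3\epsilon/2$ for all $i$. So more than $r^*$ rounds are needed. By (\ref{eq:params}), we also have $r^*\ge\tm$.

For the other two bounds we simulate the algorithm on the complete graph with $n$ clients. Every network has $\sqrt{\rho/\tm}\le1-1/n$, with equality for the complete graph, so (\ref{eq:range}) holds there too. Let $r_0=\Omega(L^2\Delta\delta^{-1}\epsilon^{-3})$ be the value of $r^*$ for that graph. In the simulation, each client reproduces the entire original run from the shared seed, and only oracle answers are broadcast.

\emph{Samples.} We use a Bernoulli oracle in the spirit of \cite{arjevani}. Let $q=L^2/(L^2+\sigma^2)$ and $F_i(\vx;\xi)=\xi f_i(\vx)/q$ with $\xi\sim{\rm Bernoulli}(q)$. Its gradient is unbiased and has variance at most $L^2(1-q)/q=\sigma^2$. Suppose the algorithm makes at most $S\le r_0/(10q)$ calls. The simulation processes them one at a time and draws the coins $\xi$ from the seed. Only a call with $\xi=1$ needs an exact query and a round of broadcast. If more than $r_0$ such calls occur, the simulation stops and outputs $\vzero$. By Markov's inequality, this has probability at most $1/10$.

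For large $d$ the simulation is an $r_0$-round algorithm. Theorem~\ref{thm:lower} therefore gives an instance on which the original algorithm has $\BE[\|\nabla f(\vw_i^{\rm out})\|_\delta]\ge2\epsilon(\frac34-\frac1{10})>\epsilon$ for all $i$. Hence the sample complexity satisfies $S>r_0/(10q)=\Omega((L^2+\sigma^2)\Delta\delta^{-1}\epsilon^{-3})$.

\emph{Computation.} With exact gradients, an algorithm with $C$ computation rounds can be simulated with $C$ rounds of broadcast. Hence $C>r_0$. It also makes at most $nC$ calls, so $C>r_0/(10qn)$. Together these give $C=\Omega((L^2+\sigma^2/n)\Delta\delta^{-1}\epsilon^{-3})$.
\end{proof}

\end{document}
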